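# THE FIXED POINT PROPERTY ON BOUNDED CLOSED CONVEX SETS DOES NOT PASS FROM NONEXPANSIVE MAPPINGS TO MAPPINGS SATISFYING CONDITION (C)

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines whether the fixed point property for nonexpansive mappings implies the same property for mappings satisfying Suzuki's Condition (C). For bounded closed convex sets, the answer is negative. We construct a separable real Banach space, of codimension one in its bidual, in which every nonexpansive self-mapping of a nonempty bounded closed convex set has a fixed point, while one such set admits a fixed point free self-mapping satisfying Condition (C). The mapping is affine and Lipschitz continuous. The constant $1/2$ in Condition (C) can be replaced by any $\lambda\in(0,1)$ without changing the space. The sets involved are not weakly compact, so the analogous question for the weak fixed point property is not settled. Two explicit examples illustrate the construction.

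**Keywords.** Fixed point property; Condition (C); Nonexpansive mapping; James space; Equivalent norm.

## 1. INTRODUCTION

Let $E$ be a real Banach space, let $C$ be a nonempty subset of $E$ and let $T:C\to C$ be a mapping. The fixed point problem for $T$ asks for a point $x^*\in C$ with $Tx^*=x^*$. The space $E$ has the *fixed point property* (FPP) if this problem is solvable whenever $C$ is bounded, closed and convex and $T$ is nonexpansive. Restricting $C$ to weakly compact convex sets gives the *weak* FPP.

Suzuki [13] weakened nonexpansiveness to the following Condition (C):
$$
\tfrac12\|x-Tx\|\le\|x-y\|\quad\Longrightarrow\quad\|Tx-Ty\|\le\|x-y\|,\qquad x,y\in C. \tag{1.1}
$$
García-Falset, Llorens-Fuster and Suzuki [7] replaced $1/2$ by $\lambda\in(0,1)$ and called the result Condition $(C_\lambda)$. It becomes stronger as $\lambda$ decreases, and the value $\lambda=0$ would give nonexpansiveness.

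Condition (C) is now a common substitute for nonexpansiveness in iterative methods. For instance, Abbas and Iqbal [1] combined an inertial extragradient step $z_n$ with the viscosity step
$$
x_{n+1}=\alpha_nfz_n+(1-\alpha_n)Tz_n, \tag{1.2}
$$
where $T$ satisfies (1.1) in a Hilbert space and a solution is assumed to exist. Such work is guided by the expectation that (1.1) is as good as nonexpansiveness. The most basic form of this expectation concerns existence.

**Question.** Suppose that $E$ has the FPP. Does every self-mapping of a nonempty bounded closed convex subset of $E$ that satisfies Condition (C) have a fixed point?

The known results point to a positive answer. On weakly compact convex sets, Suzuki [13] obtained fixed points under Opial's property and under uniform convexity in every direction. Dhompongsa and Kaewcharoen [5] extended the Goebel–Karlovitz lemma, and Llorens Fuster and Moreno Gálvez [11] treated normal structure. Betiuk-Pilarska and Wiśnicki [4] covered uniformly nonsquare spaces and asked, more broadly, whether the fixed point theorems for nonexpansive mappings have counterparts for such classes.

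Lin [10] found the first nonreflexive space with the FPP. The recent general criterion of Domínguez Benavides, Japón and Lin [6] for nonreflexive spaces also applies to Condition (C). Discontinuous counterexamples are known for Condition $(C_\lambda)$ with $\lambda>3/4$ (see [7] and [4, Remark 4.3]), but this range excludes Condition (C).

In this paper, the Question is answered in the negative. We construct a separable space $E$ with $\dim E^{**}/E=1$ such that:

1. for each $\lambda\in(0,1)$, some nonempty bounded closed convex subset of $E$ admits an affine Lipschitz self-mapping that satisfies Condition $(C_\lambda)$ and has no fixed point (Theorem 3.1);
2. $E$ has the FPP (Theorem 3.2).

Thus no positive value of $\lambda$ preserves the FPP, even for continuous affine mappings. To our knowledge, this is the first space that separates the FPP from its counterpart for Condition (C). The example does not decide the analogous question for weakly compact sets. In particular, it says nothing about reflexive spaces, whose FPP was recently announced in [12].

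The closest work in method is Barroso's renorming of $c_0$ with the FPP [2], and the scheme of Lemma 3.5 below is due to that paper. One places countably many tests in the norm, passes to the coordinatewise closure by iterated ultrafilter limits, recovers each test by subdividing segments, and concludes that initial parts of certain segments are fixed.

Here the norm must also leave room for a fixed point free operator $T$, so all our tests are nonexpansive for $T$. They show only that the limit of a nonexpansive mapping acts infinitesimally as an average of powers of $T$. The new ingredient is the choice of $T$ as a sum of Jordan blocks. Every nontrivial average of its powers generates directions that it expands. The convex hull of an orbit is so thin in these directions that (1.1) never tests them.

Section 2 collects the tools. Section 3 defines the norm and proves the two theorems. Section 4 contains two examples, one of which concerns the viscosity iteration.

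## 2. PRELIMINARIES

Let $C$ be a nonempty bounded closed convex subset of a Banach space. A sequence $\{x_n\}\subset C$ is an *approximate fixed point sequence* (afps) of $S:C\to C$ if $\|x_n-Sx_n\|\to0$. Arrows denote ordinary convergence, while $\lim_n$ denotes the limit along a fixed free ultrafilter on $\mathbb N$.

**Lemma 2.1.** (See [8].) *Let $S:C\to C$ be nonexpansive.*

(1) *For $l\ge1$, the equation $R_lx=\frac1lx+(1-\frac1l)SR_lx$ defines a nonexpansive mapping $R_l:C\to C$, and*
$$
\|R_lx-SR_lx\|\le l^{-1}\operatorname{diam}C,\qquad \|R_lx-x\|\le(l-1)\|Sx-x\|.
$$

(2) *If $\{y_n\}$ is an afps, then $\tau(x)=\lim_n\|x-y_n\|$ is convex and $1$-Lipschitz, and $\tau(Sx)\le\tau(x)$ on $C$. Hence each nonempty set $\{x\in C:\tau(x)\le t\}$ is closed, convex and invariant, and contains an afps.*

We work with sequences $x=(x(j))_{j\ge1}$ of blocks
$$
x(j)=(\xi_j(x),\eta_j(x),\zeta_j(x))\in\mathbb R^3,
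$$
and we set $\xi_0(x)=0$. The Euclidean norm is denoted by $|\cdot|_2$. Define
$$
J(x)^2=\sup_{r\ge1,\ 0\le j_0<\dots<j_r}\ \sum_{i=1}^r\big(\xi_{j_i}(x)-\xi_{j_{i-1}}(x)\big)^2,
$$
$$
|x|^2=J(x)^2+\sum_j\big(\eta_j(x)^2+\zeta_j(x)^2\big),
$$
$$
V_m(x)=\frac1{\sqrt m}\sup_{0\le j_0\le\dots\le j_m}\ \sum_{i=1}^m|\xi_{j_i}(x)-\xi_{j_{i-1}}(x)|,\qquad V=V_1.
$$
Thus $V(x)$ is the diameter of $\{\xi_j(x):j\ge0\}$.

Let $Z$ be the Banach space of all $x$ with $|x|<\infty$. For $x\in Z$, the numbers $\xi_j(x)$ converge to a limit $h(x)$. From now on,
$$
E=\{x\in Z:h(x)=0\}.
$$
We write $x_n\xrightarrow{c}x$ if $\{x_n\}$ is bounded and converges to $x$ coordinatewise. We also use the following notation.

- The vector $p_m$ has blocks $0$ for $j<m$ and $(1,0,0)$ for $j\ge m$.
- The operator $D_m$ replaces the blocks with $j<m$ by $0$.
- The operator $\Pi_m$ replaces the blocks of $x$ with $j>m$ by $(\xi_m(x),0,0)$.

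The following facts will be used throughout.

(P1) We have $|x(j)|_2\le|x|$, $|h(x)|\le V(x)$ and $V_m(x)\le\min\{J(x),\sqrt m\,V(x)\}$. The functions $|\cdot|$ and $V_m$ are coordinatewise lower semicontinuous. Closed balls are coordinatewise compact and metrizable.

(P2) If $x\in E$, then $V(x)\le\sqrt{2/3}\,|x|$. Indeed, if $a$ and $-b$ are the extreme values of $\xi_j(x)$, then $J(x)^2\ge a^2+(a+b)^2+b^2\ge\frac32(a+b)^2$.

(P3) We have $|\Pi_mx|^2+|x-\Pi_mx|^2\le|x|^2$ and $|\Pi_mx|\to|x|$. Hence $\Pi_mx\to x$ and $Z$ is separable. It also follows that
$$
y_n\xrightarrow{c}0\quad\Longrightarrow\quad|x+y_n|^2\ge|x|^2+|y_n|^2-o(1).
$$

(P4) The operator $D_m$ increases none of $J$, $|\cdot|$ and $V_k$. By (P3), $D_mx-h(x)p_m\to0$.

The space $E$ is the direct sum of James's space and a Hilbert space. James's space has codimension one in its bidual, and its unit vector basis is shrinking. This gives the next lemma.

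**Lemma 2.2.** [9] *We have $\dim E^{**}/E=1$. If $x_n\in E$ and $x_n\xrightarrow{c}0$, then $x_n\to0$ weakly.*

**Lemma 2.3.** [3, Chapters 5 and 6] *A Lipschitz mapping from an open subset of $\mathbb R^r$ into a closed subspace of a separable dual space is differentiable almost everywhere.*

Lemma 2.3 applies to $Z$, since $Z^{**}$ is separable.

An *array* is a bounded $Z$-valued function $G$ of finitely many ordered variables $n_1,\dots,n_L\in\mathbb N$. Put $\operatorname{Lim}=\lim_{n_1}\cdots\lim_{n_L}$, and let $G^\circ\in Z$ be the coordinatewise $\operatorname{Lim}$ of $G$. The *levels* of $G$ are
$$
H_i=\lim_{n_1}\cdots\lim_{n_i}\ \lim_j\ \lim_{n_{i+1}}\cdots\lim_{n_L}\xi_j(G),\qquad0\le i\le L.
$$
In particular, $H_0=h(G^\circ)$ and $H_L=\operatorname{Lim}h(G)$. The *jump* of $G$ at the variable $n_i$ is $\Delta_iG=H_i-H_{i-1}$. It is linear in $G$ and vanishes if $G$ does not depend on $n_i$. Inserting unused variables changes neither $\operatorname{Lim}$ nor the jumps at the old variables.

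A sequence $\{y_n\}$ is a *ramp* if $y_n\xrightarrow{c}0$, $h(y_n)=1$ and $|y_n|\to1$.

**Lemma 2.4.** (1) *For every array $G$ and $0\le r\le L-m$,*
$$
\operatorname{Lim}|G|^2\ge\sum_i(\Delta_iG)^2,\qquad\operatorname{Lim}V_m(G)\ge\frac1{\sqrt m}\sum_{i=r+1}^{r+m}|\Delta_iG|.
$$

(2) *Let $\{y_n\}$ be a ramp, $u\in Z$ and $G=u+\sum_{i=1}^Lb_iy_{n_i}$. Then $G^\circ=u$, $\Delta_iG=b_i$ and*
$$
\operatorname{Lim}V(G)=\operatorname{diam}\big(\{\xi_j(u):j\ge0\}\cup\{H_0,\dots,H_L\}\big).
$$
*If $u=0$ and each of $H_1,\dots,H_{L-1}$ is a largest or a smallest level, then $\operatorname{Lim}|G|^2=\sum_ib_i^2$.*

*Proof.* (1) Under $\lim_{j_0}\lim_{n_1}\lim_{j_1}\cdots\lim_{n_L}\lim_{j_L}$, we may assume $j_0<\dots<j_L$, and $\xi_{j_i}(G)$ tends to $H_i$. Use these indices in the definitions of $J$ and $V_m$.

(2) The formulas for $G^\circ$ and the jumps are immediate. Since $1\le V(y_n)\le J(y_n)\le|y_n|\to1$, the $\eta$- and $\zeta$-parts of $y_n$ tend to zero in $\ell_2$. For the same reason, all $\xi_j(y_n)$ lie in $[-o(1),1+o(1)]$.

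Fix $\delta>0$, and let each $n_i$ be large in terms of $\delta$ and the preceding variables. By (P3), after changing $u$ and each $y_{n_i}$ by at most $\delta$ in norm, there are $j_0<\dots<j_L$ with
$$
\xi_j(u)=H_0\ \ (j\ge j_0),\qquad\xi_j(y_{n_i})=0\ \ (j\le j_{i-1}),\qquad\xi_j(y_{n_i})=1\ \ (j\ge j_i).
$$
Then $\xi_j(G)=H_{i-1}+b_i\xi_j(y_{n_i})$ on $[j_{i-1},j_i]$. This gives the formula for $V$.

For the last assertion, take any chain of indices in the definition of $J(G)$ and insert $j_1,\dots,j_{L-1}$. Inserting a value $c$ between values $s$ and $t$ changes the sum of squares by $2(c-s)(c-t)$. This is at least $-O(\delta)$, because $c$ is extreme up to $O(\delta)$. The new sum splits into $L$ parts, and the $i$-th part is at most $b_i^2J(y_{n_i})^2$. Hence $\operatorname{Lim}|G|^2\le\sum_i b_i^2$. Part (1) gives the reverse inequality. $\square$

## 3. MAIN RESULTS

In this section, we define an operator $T$ and an equivalent norm on $Z$, and then prove the two properties of $E$. Fix $\varepsilon\in(0,10^{-4}]$ with $1/\varepsilon\in\mathbb N$, and put
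$$
g_j=\frac j{j+1},\qquad\kappa_j=\frac{2^{-j}\varepsilon}{3(j+1)^3},\qquad\delta_j=\frac{\kappa_j}{5(j+2)^6}.
$$

**The operator.** Define $(Tx)(j)=T_jx(j)$, where
$$
T_j=g_jI+N_j,\qquad N_j(\xi,\eta,\zeta)=(0,\delta_j\xi,\eta).
$$
The $\xi$-coordinates of $Tx$ are those of the convex combination $\sum_{m\ge1}(g_m-g_{m-1})D_mx$. By (P4),
$$
J(Tx)\le J(x),\qquad V_m(Tx)\le V_m(x),\qquad h(Tx)=h(x). \tag{3.1}
$$
Since $\sum_j\delta_j^2<\infty$, the operator $T$ is bounded on $Z$. Moreover, $N_j^3=0$ and $N_j$ has Euclidean operator norm $\|N_j\|_2\le1$. Therefore,
$$
\sum_{n\ge0}\|T_j^n\|_2\le(j+1)+(j+1)^2+(j+1)^3\le3(j+1)^3.
$$

**The tests.** Put
$$
q_0(x)=\sum_j\kappa_j\sum_{n\ge0}|T_j^nx(j)|_2.
$$
Then
$$
q_0(x)-q_0(Tx)=\sum_j\kappa_j|x(j)|_2,\qquad q_0(x)\le\varepsilon\sum_j2^{-j}|x(j)|_2\le\varepsilon|x|. \tag{3.2}
$$
Thus $q_0$ is a norm that induces the coordinatewise topology on bounded sets.

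Let $\psi_1,\psi_2,\dots$ enumerate the finite rational linear combinations of the functionals $\xi_j,\eta_j,\zeta_j$. For $k\ge1$, put
$$
q_k(x)=c_k\sup_{n\ge0}|\psi_k(T^nx)|,
$$
where $c_k>0$ is so small that $q_k\le q_0$. For all $k\ge0$, we have $q_k(Tx)\le q_k(x)$, and $\operatorname{Lim}q_k(G)=q_k(G^\circ)$ for every array $G$.

**The norm.** Let
$$
\gamma=\sqrt{3/2}+4\varepsilon,\qquad\beta_k=1+2^{-k}\varepsilon,\qquad m_k=(2\cdot4^k/\varepsilon)^2.
$$
Define
$$
B(x)=|x|+3\varepsilon V(x)+q_0(x),\qquad A_0(x)=\gamma V(x),\qquad A_k(x)=\beta_kV_{m_k}(x)+q_k(x)\quad(k\ge1),
$$
and
$$
\|x\|=\sup\{B(x),A_0(x),A_1(x),A_2(x),\dots\}. \tag{3.3}
$$
This norm is coordinatewise lower semicontinuous on bounded sets. By (P1), (P2) and (3.2),
$$
|x|\le\|x\|\le2|x|\quad(x\in Z),\qquad\|x\|\le(1+4\varepsilon)|x|\quad(x\in E). \tag{3.4}
$$
Since $\gamma\le\frac54+3\varepsilon$ and $A_k(x)\le(1+\varepsilon)|x|+q_0(x)$ for $k\ge1$, we also have
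$$
\|x\|=B(x)\qquad\text{whenever}\qquad\tfrac54V(x)\le|x|\le3V(x). \tag{3.5}
$$
Nonexpansiveness and Condition $(C_\lambda)$ refer to the norm (3.3) in the rest of this section.

### 3.1. A fixed point free mapping satisfying Condition (C)

Let $C_m$ be the closed convex hull of $\{T^np_m:n\ge0\}$.

**Theorem 3.1.** *Let $\lambda\in(0,1)$, and let $m\ge1$ be an integer with $\lambda(m+2)\ge1$. Then $C_m-p_m$ is a nonempty bounded closed convex subset of $E$. The affine Lipschitz mapping $x\mapsto T(x+p_m)-p_m$ takes this set into itself, satisfies Condition $(C_\lambda)$ on it, and has no fixed point in it. In particular, $m=1$ gives a mapping satisfying Condition (C).*

*Proof.* By (3.1), $h=1$ on $C_m$, so $C_m-p_m\subset E$. It suffices to study $T$ on $C_m$. Clearly $T(C_m)\subset C_m$. Each $I-T_j$ is invertible, so the only fixed point of $T$ is $0$, which is not in $C_m$.

**Claim 1.** *The set $C_m$ is bounded. Its elements have nonnegative coordinates, vanish in the blocks $j<m$, and satisfy*
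$$
\eta_j(x)+\zeta_j(x)\le\delta_j(j+2)^4\,\xi_{j+1}(x). \tag{3.6}
$$

For $j\ge m$,
$$
(T^np_m)(j)=\Big(g_j^n,\ \delta_jng_j^{n-1},\ \delta_j\tbinom n2g_j^{n-2}\Big).
$$
Since $g_{j+1}\ge g_j+(j+2)^{-2}$, the binomial theorem gives
$$
g_{j+1}^n\ge(j+2)^{-4}\Big(ng_j^{n-1}+\tbinom n2g_j^{n-2}\Big).
$$
This is (3.6) for $T^np_m$. The $\xi$-coordinates of this vector increase from $0$ to $1$, so $J(T^np_m)=1$. Together with (3.6), this gives $|T^np_m|\le2$. All these properties pass to the closed convex hull.

**Claim 2.** *The mapping $T$ satisfies Condition $(C_\lambda)$ on $C_m$.*

Let $x,y\in C_m$, put $v=x-y$, and suppose that $\lambda\|x-Tx\|\le\|v\|$. Then
$$
\xi_{j+1}(x)=(j+2)\,\xi_{j+1}(x-Tx)\le2(j+2)|v|/\lambda.
$$
As $\xi_{j+1}(y)\le\xi_{j+1}(x)+|v|$, it follows that
$$
\xi_{j+1}(Tx)+\xi_{j+1}(Ty)\le5(j+2)|v|/\lambda.
$$
Put $r_j=(\eta_j(Tv)^2+\zeta_j(Tv)^2)^{1/2}$. For $j<m$, we have $r_j=0$. For $j\ge m$, inequality (3.6) applied to $Tx$ and $Ty$ yields
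$$
r_j\le\frac{5\delta_j(j+2)^5}{\lambda}|v|=\frac{\kappa_j}{\lambda(j+2)}|v|\le\kappa_j|v|.
$$
Also $r_j\le2|v(j)|_2$. Hence, by (3.1),
$$
|Tv|^2\le|v|^2+\sum_jr_j^2\le|v|^2+2|v|\sum_j\kappa_j|v(j)|_2.
$$
In view of (3.2), we obtain $|Tv|\le|v|+q_0(v)-q_0(Tv)$. Thus $B(Tv)\le B(v)$. The inequalities $A_k(Tv)\le A_k(v)$ hold for all $k\ge0$, by (3.1) and the definition of $q_k$. Therefore $\|Tv\|\le\|v\|$. $\square$

### 3.2. The fixed point property for nonexpansive mappings

Put
$$
\omega=\sqrt2+3\varepsilon,\qquad\sigma=\varepsilon/100.
$$
The first lemma shows that combinations of terms of a ramp can select each seminorm in (3.3). For a ramp $\{y_n\}$ and $m\ge1$, let
$$
W_m=\tfrac12y_{n_1}+\sum_{i=2}^{m+1}(-1)^{i-1}y_{n_i}+\tfrac12(-1)^{m+1}y_{n_{m+2}}.
$$
The first and last levels of $W_m$ are $0$, and the others alternate between $1/2$ and $-1/2$.

**Lemma 3.1.** *Let $\{y_n\}$ be a ramp. Let $G$ be an array, which may have variables besides those of the array $W_m$ with which it is compared.*

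(1) $\operatorname{Lim}\|y_{n_1}-y_{n_2}\|=\omega$.

(2) *If $\operatorname{Lim}|G-W_1|\le\varepsilon/5$, then $\operatorname{Lim}\|G\|=\gamma\operatorname{Lim}V(G)$.*

(3) *If $k\ge1$ and $\operatorname{Lim}|G-W_{m_k}|\le1/5$, then $\operatorname{Lim}\|G\|=\operatorname{Lim}A_k(G)$.*

*Proof.* By Lemma 2.4, the limits of $|\cdot|$, $V$ and $q_0$ on $y_{n_1}-y_{n_2}$ are $\sqrt2$, $1$ and $0$. So (1) follows from (3.5).

In the same way, the limits of $|\cdot|$, $V$, $V_m$ and $q_0$ on $W_m$ are $\sqrt{m+1/2}$, $1$, $\sqrt m$ and $0$. Let $A_k'$ be the supremum of all seminorms in (3.3) other than $A_k$. Then
$$
\operatorname{Lim}A_0'(W_1)\le\sqrt{3/2}+3\varepsilon=\operatorname{Lim}A_0(W_1)-\varepsilon.
$$
Now let $k\ge1$ and $m=m_k$. For $1\le l<k$, use $\beta_lV_{m_l}\le2\sqrt{m_l}\,V\le\frac12\sqrt m\,V$. For $l>k$, use $\beta_lV_{m_l}\le\beta_{k+1}|\cdot|$. Since $q_l\le q_0$ and $(\beta_k-\beta_{k+1})\sqrt m=2^k\ge2$, we get
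$$
\operatorname{Lim}A_k'(W_m)\le\beta_{k+1}\sqrt m+1\le\operatorname{Lim}A_k(W_m)-1.
$$
For every $k\ge0$, the function $A_k-A_k'$ is $4$-Lipschitz with respect to $|\cdot|$. This proves (2) and (3). $\square$

Call an afps $\{x_n\}$ *regular* if $x_n\xrightarrow{c}z$ and $|x_n-z|\to\rho$ for some $z\in Z$ and $\rho\ge0$. We call $\rho$ its *radius*. Every afps has a regular subsequence. For a given mapping, let $\rho(C)$ be the infimum of the radii of its regular afps in $C$.

**Lemma 3.2.** *Suppose that $E$ fails the FPP. Then there are a closed convex set*
$$
C\subset\{x\in Z:h(x)=1,\ |x|\le3\},
$$
*a nonexpansive mapping $S:C\to C$, and an afps $\{y_n\}$ of $S$ that is a ramp, such that*
$$
\rho(C)^2>1-\sigma^2/8 \tag{3.7}
$$
*and*
$$
\tau(x):=\lim_n\|x-y_n\|\ge\sqrt{|x|^2+1}+3\varepsilon+q_0(x)\ge\omega+q_0(x),\qquad x\in C. \tag{3.8}
$$

*Proof.* Let $S$ be a fixed point free nonexpansive self-mapping of a nonempty bounded closed convex subset of $E$.

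**Claim 1.** *Some nonempty closed convex invariant set $C$ has $\rho(C)>0$.*

We use a standard argument; compare [10]. Suppose that a closed convex invariant set contains a regular afps of radius less than $\delta$. By (3.4) and Lemma 2.1(2), the associated sublevel set $\{\tau\le4\delta\}$ is nonempty, closed, convex and invariant, and its diameter is at most $8\delta$. If the claim failed, we would obtain a decreasing sequence of such sets with diameters tending to zero. Their common point would be a fixed point. This proves the claim.

Choose a regular afps $\{y_n\}$ in $C$ whose radius $\rho$ satisfies
$$
\rho(C)^2>(1-\sigma^2/8)\rho^2. \tag{3.9}
$$
Translate $C$ inside $Z$, and conjugate $S$ accordingly, so that $y_n\xrightarrow{c}0$. Then $h$ has a constant value $\theta$ on $C$. After a reflection, we may assume $\theta\ge0$.

**Claim 2.** *Let $y_n\xrightarrow{c}0$ be any regular afps in $C$, with radius $\rho$ and associated function $\tau$. Put*
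$$
\alpha=\lim_n\sup_{j\ge0}(-\xi_j(y_n)),\qquad d=\lim_n|\theta p_1-y_n|,\qquad\nu=\lim_nV(y_n).
$$
*Then*
$$
\theta^2+2\theta\alpha+2\alpha^2\le\rho^2,\qquad d^2\le\rho^2+\theta^2+2\theta\alpha, \tag{3.10}
$$
$$
\lim_n|\theta p_m-y_n|=d,\qquad\lim_nV(\theta p_m-y_n)=\nu\qquad(m\ge1), \tag{3.11}
$$
$$
\tau(x)\ge\max\big\{d,\sqrt{|x|^2+\rho^2}\big\}+3\varepsilon\nu+q_0(x)\qquad(x\in C). \tag{3.12}
$$
*Moreover, some regular afps $\{y_n'\}$ in $C$ satisfies*
$$
\tau(y_n')\to\inf_C\tau\le\limsup_{m\to\infty}\tau(\theta p_m). \tag{3.13}
$$

The first inequality in (3.10) is $\alpha^2+(\theta+\alpha)^2\le\rho^2$. It follows by using in $J(y_n)$ the index $0$, an index where $\xi_j(y_n)$ is nearly smallest, and a very large index. For the second, compare the sums defining $J(\theta p_1-y_n)^2$ and $J(y_n)^2$. Only a term starting at the index $0$ can differ, and it changes by $\theta^2-2\theta\xi_j(y_n)$ for some $j$.

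In (3.11), we may replace $y_n$ by $D_{m+1}y_n$, since the difference tends to zero. The $\xi$-sequences of $\theta p_m-y_n$ and $\theta p_1-y_n$ then differ only by repetitions of terms. Their common set of values has the same closure as $\{\theta-\xi_j(y_n):j\ge0\}$. This proves (3.11).

For $x\in C$, properties (P4) and (3.11) give
$$
\lim_n|x-y_n|\ge\lim_n|D_m(x-y_n)|\ge d-|D_mx-\theta p_m|.
$$
Letting $m\to\infty$, we get $\lim_n|x-y_n|\ge d$. Likewise, $\lim_nV(x-y_n)\ge\nu$. Now (3.12) follows from (P3) and $\|\cdot\|\ge B$.

Finally, $y_m-\theta p_m\to0$ weakly by Lemma 2.2. By Mazur's theorem, the convex hull of each tail of $\{\theta p_m\}$ is at distance zero from $C$. Since $\tau$ is convex and Lipschitz on $Z$, this gives the inequality in (3.13). Lemma 2.1(2) supplies $\{y_n'\}$.

**Claim 3.** *The sequence chosen in (3.9) satisfies $\rho\le1.1\,\theta$.*

Since $\theta p_m-y_n\in E$, we have $\tau(\theta p_m)\le(1+4\varepsilon)d$. By (P3), $\liminf_{n\to\infty}|y_n'|\ge\rho(C)$. Thus (3.9), (3.10), (3.12) and (3.13) imply
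$$
(2-\varepsilon)\rho^2\le\rho(C)^2+\rho^2\le(1+4\varepsilon)^2(\rho^2+\theta^2+2\theta\alpha).
$$
Hence $\theta^2+2\theta\alpha\ge(1-17\varepsilon)\rho^2\ge0.99\rho^2$. It follows that $\theta+\alpha\ge0.99\rho$, and (3.10) gives $\alpha\le0.071\rho$. So $\theta\ge0.919\rho$, which proves the claim.

In particular, $\theta>0$. Rescale so that $\theta=1$. Since $\rho\ge\theta$, inequality (3.9) gives (3.7).

**Claim 4.** *Some afps in $C$ is a ramp.*

By a diagonal argument, among the regular afps with coordinatewise limit $0$ there is one of least radius. Apply Claim 2 to it, with the same notation. We have $1\le\nu\le\rho\le1.1$. By (P3) and the triangle inequality, $\sqrt2\le d\le2.1$. Thus $\frac54\nu<d<3\nu$, and (3.5) and (3.11) give
$$
\tau(p_m)=d+3\varepsilon\nu+q_0(p_m)\to d+3\varepsilon\nu.
$$
By (3.12) and (3.13), $q_0(y_n')\to0$, and the radius $\rho'$ of $\{y_n'\}$ satisfies $\rho'^2+\rho^2\le d^2$. Minimality and (3.10) now yield
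$$
\rho^2\le\rho'^2\le1+2\alpha\le\rho^2-2\alpha^2.
$$
Hence $\alpha=0$ and $\rho=1$, which proves the claim.

For this ramp, (3.12) and $|x|\ge h(x)=1$ give (3.8). Finally, $\tau(y_m)\le(1+4\varepsilon)(|y_m|+1)<3$ for large $m$. Replace $C$ by $\{x\in C:\tau(x)\le3\}$ and discard finitely many $y_m$. Then $|x|\le3$ on $C$, and $\rho(C)$ has not decreased. $\square$

We next describe what the tests detect. Write $w\prec v$ if $q_k(w)\le q_k(v)$ for all $k\ge1$. Let $\mathcal F$ be the set of real power series $f(t)=\sum_{n\ge0}f_nt^n$ with $\sum_n|f_n|\le1$. For $f\in\mathcal F$, let $f(T)v$ be the sequence with blocks $f(T_j)v(j)$.

**Lemma 3.3.** *If $v,w\in Z$ and $w\prec v$, then $w=f(T)v$ for some $f\in\mathcal F$. In particular, $h(w)=f(1)h(v)$ and $|w(j)|_2\le3(j+1)^3|v(j)|_2$.*

*Proof.* Since $T_j^n\to0$ for each $j$, the mapping $f\mapsto f(T)v$ is continuous from the weak* compact unit ball of $\ell_1$ into the product space $(\mathbb R^3)^{\mathbb N}$. Its image is compact and convex. If $w$ were outside this image, some finite linear combination $\psi$ of coordinates would satisfy
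$$
\psi(w)>\sup_n|\psi(T^nv)|.
$$
A small perturbation makes $\psi$ rational, which contradicts $w\prec v$. The last assertions follow from $\xi_j(w)=f(g_j)\xi_j(v)$ and the bound on $\|T_j^n\|_2$. $\square$

The Jordan blocks of $T$ enter through the following lemma.

**Lemma 3.4.** *Let $Y$ be a closed subspace of $Z$ that is not contained in $E$. Let $\Lambda:Y\to Y$ be a bounded linear operator such that*

(1) *$\Lambda v\prec v$ and $h(\Lambda v)=h(v)$ for all $v\in Y$;*

(2) *$\|\Lambda v\|\le\|v\|$ for all $v\in Y\cap E$.*

*Then $\Lambda$ is the identity.*

*Proof.* By Lemma 3.3, $\Lambda v=f_v(T)v$ with $f_v\in\mathcal F$. Thus $\xi_j(v)=0$ implies $\xi_j(\Lambda v)=0$, so $\xi_j\circ\Lambda$ is a scalar multiple of $\xi_j$ on $Y$.

Let $v,v'\in Y\setminus E$. Their $\xi$-coordinates are eventually nonzero, and hence $f_v(g_j)=f_{v'}(g_j)$ for all large $j$. The function $f_v-f_{v'}$ is bounded and holomorphic in the unit disc, and $\sum_j(1-g_j)=\infty$. By the Blaschke condition, $f_v=f_{v'}$. Since $Y\setminus E$ spans $Y$, we have $\Lambda=f(T)$ on $Y$ for a single $f\in\mathcal F$. By (1), $f(1)=1$, so the coefficients of $f$ are nonnegative.

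Suppose that $f$ is not constant. Then the numbers $\mu_j=f(g_j)$ increase strictly to $1$, and $f'(g_j)\ge f'(g_1)>0$. For $\varphi\in C^1[0,1]$, let $\varphi(M)$ be the operator that multiplies the $j$-th block by $\varphi(\mu_j)$. Since
$$
\varphi(M)=\varphi(\mu_1)D_1+\sum_{j\ge2}\big(\varphi(\mu_j)-\varphi(\mu_{j-1})\big)D_j,
$$
its norm on $(Z,|\cdot|)$ is at most $\|\varphi\|_\infty+\|\varphi'\|_\infty$.

Fix $v\in Y\setminus E$. The matrices
$$
K_j=f(T_j)-\mu_jI=f'(g_j)N_j+\tfrac12f''(g_j)N_j^2
$$
satisfy $K_j^3=0$. Taylor's formula in each block therefore gives, for every polynomial $\varphi$,
$$
\varphi(\Lambda)v=\varphi(M)v+\varphi'(M)(\Lambda v-Mv)+\tfrac12\varphi''(M)(\Lambda^2v-2M\Lambda v+M^2v).
$$
The right side depends continuously on $\varphi\in C^3[0,1]$. Polynomials are dense in that space, so the right side belongs to $Y$ for every such $\varphi$. Choose $\varphi$ equal to $1$ near $\mu_j$ and to $0$ near all other $\mu_i$. We conclude that $Y$ contains the vector obtained from $v$ by keeping only its $j$-th block.

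For large $j$, we have $\xi_j(v)\ne0$. Then $v(j)$, $K_jv(j)$ and $K_j^2v(j)$ span $\mathbb R^3$, because $\delta_jf'(g_j)\ne0$. By invariance, $Y\cap E$ contains the vector $e_j$ whose only nonzero block is $e_j(j)=(0,1,0)$. But
$$
\|e_j\|=1+q_0(e_j)\to1,\qquad\|\Lambda e_j\|^2\ge\mu_j^2+f'(g_j)^2\ge\mu_j^2+f'(g_1)^2.
$$
This contradicts (2) for large $j$. Hence $f=1$. $\square$

Now let $C$ and $\{y_n\}$ be as in Lemma 3.2. The set
$$
\Gamma=\{tx:x\in C,\ 0\le t\le\sigma\}
$$
is convex. Its elements satisfy $0\le h(u)\le\sigma$ and $|u|\le3\sigma$. For $u\in\Gamma$ and a probability vector $a=(a_1,\dots,a_L)$, define an array in the variables $n_0,\dots,n_{L+1}$ by
$$
w(u,a)=u+\big(\tfrac12-\sigma-h(u)\big)y_{n_0}+\sigma\sum_{i=1}^La_iy_{n_i}+\tfrac12y_{n_{L+1}}. \tag{3.14}
$$
Its values are convex combinations of points of $C$. As before, $\Delta_i$ denotes the jump at $n_i$.

**Lemma 3.5.** *Let $R:C\to C$ be nonexpansive, with $\|Ry_n-y_n\|\to0$. Then $(Rw(u,a))^\circ=u$ for every $u\in\frac\sigma2C$ and every probability vector $a$.*

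*Proof.* **Claim 1.** *For $u\in\Gamma$ and $w=w(u,a)$,*
$$
\Delta_i(Rw)=\sigma a_i\quad(1\le i\le L),\qquad h((Rw)^\circ)\ge h(u). \tag{3.15}
$$

For $0\le i\le L+1$, let $b_i\ge0$ be the coefficient of $y_{n_i}$ in (3.14). Introduce a new first variable $n'$ and a new last variable $n''$, and put
$$
w'=w+b_i\big(\tfrac12y_{n'}-y_{n_i}+\tfrac12y_{n''}\big).
$$
This array takes values in $C$ and does not depend on $n_i$. By Lemmas 2.4(1) and 3.1(2),
$$
\gamma|\Delta_i(Rw)|=\gamma|\Delta_i(Rw-Rw')|\le\operatorname{Lim}\|Rw-Rw'\|\le\operatorname{Lim}\|w-w'\|=\gamma b_i.
$$
The last level of $Rw$ is $1$, and $\sum_ib_i=1-h(u)$. Subtracting all jumps from the last level gives $h((Rw)^\circ)\ge h(u)$.

Let $1\le i\le L$ and $G=w-y_{n_i}$. Then
$$
\operatorname{Lim}\big|G-\big(\tfrac12y_{n_0}-y_{n_i}+\tfrac12y_{n_{L+1}}\big)\big|\le6\sigma\le\varepsilon/5.
$$
The levels of $G$ first increase from $h(u)$ to at least $\frac12-\sigma$. At $n_i$ they fall by $1-\sigma a_i$ to at most $-\frac12$. Afterwards they increase to $0$. Since $|\xi_j(u)|\le3\sigma$, Lemma 2.4(2) gives $\operatorname{Lim}V(G)=1-\sigma a_i$. Using $\|Ry_n-y_n\|\to0$ and Lemma 3.1(2), we obtain
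$$
\gamma|\Delta_i(Rw)-1|\le\operatorname{Lim}\|Rw-y_{n_i}\|\le\operatorname{Lim}\|G\|=\gamma(1-\sigma a_i).
$$
Thus $\Delta_i(Rw)\ge\sigma a_i=b_i$, and (3.15) follows.

**Claim 2.** *The vector $\Phi u=(Rw(u,a))^\circ$ does not depend on $a$ or $L$, and $\Phi0=0$.*

Suppose that $a'$ is obtained from $a$ by moving a mass $t$ from one entry to another. By (3.15), the array $G=Rw(u,a)-Rw(u,a')$ has a jump $\sigma t$ and a jump $-\sigma t$. Lemmas 2.4(1) and 3.1(1) give
$$
\omega\sigma t+q_0(G^\circ)\le\operatorname{Lim}B(G)\le\operatorname{Lim}\|w(u,a)-w(u,a')\|=\omega\sigma t.
$$
Hence $G^\circ=0$. After padding with zeros, any two probability vectors are connected by finitely many such moves. So $\Phi$ is well defined on $\Gamma$.

By Lemma 3.1(1), $\lim_n\tau(y_n)=\omega$. Lemma 2.1(2), applied to $R$, and (3.8) now give
$$
\omega+q_0(\Phi0)\le\operatorname{Lim}\tau(Rw(0,a))\le\operatorname{Lim}\tau(w(0,a))\le\omega.
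$$
Thus $\Phi0=0$.

**Claim 3.** *For all $u,u'\in\Gamma$,*
$$
\Phi u-\Phi u'\prec u-u'. \tag{3.16}
$$

Fix $k\ge1$, and put $m=m_k$, $L=m+2$ and $t=\sigma/L$. The coefficient vector $b$ of $W_m$ has sum zero and entries in $[-1,1]$. Hence $a'=(1/L,\dots,1/L)$ and $a=a'+b/L$ are probability vectors. With $v=u-u'$,
$$
G:=w(u,a)-w(u',a')=v-h(v)y_{n_0}+tW_m.
$$
Assume first that $|v|\le t/10$. Lemma 2.4(2) gives $\operatorname{Lim}V(G)=t$, and Lemma 3.1(3) applies to $G/t$. Therefore,
$$
\operatorname{Lim}\|G\|=\operatorname{Lim}A_k(G)\le\beta_kt\sqrt m+q_k(v).
$$
By (3.15), the array $Rw(u,a)-Rw(u',a')$ has $m$ consecutive jumps of modulus $t$. Thus
$$
\beta_kt\sqrt m+q_k(\Phi u-\Phi u')\le\operatorname{Lim}\|Rw(u,a)-Rw(u',a')\|\le\operatorname{Lim}\|G\|.
$$
It follows that $q_k(\Phi u-\Phi u')\le q_k(v)$. For arbitrary $u,u'\in\Gamma$, divide the segment between them into equal pieces of length at most $t/10$ and add the resulting inequalities.

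**Claim 4.** *Let $\overline C$ be the coordinatewise closure of $C$. Put*
$$
Q=\{u\in\sigma\overline C:0\le h(u)\le\sigma\},
$$
*and let $Y$ be the norm closed linear span of $Q$. Then $\Phi$ extends to a mapping $Q\to Y$ that satisfies (3.16) and*
$$
h(\Phi u)=h(u),\qquad\|\Phi u-\Phi u'\|\le\|u-u'\|+2|h(u-u')|. \tag{3.17}
$$

The set $\overline C$ is bounded and convex, and it contains $0$. Hence $\sigma C\subset\Gamma\subset Q\subset\sigma\overline C$. By (3.16) and Lemma 3.3, each block of $\Phi u$ is a Lipschitz function of the same block of $u$. So $\Phi$ extends to a coordinatewise continuous mapping $\sigma\overline C\to\overline C$, and (3.16) persists.

For $u\in\Gamma$, the relation $\Phi u\prec u$ gives $h(\Phi u)\le h(u)$. By (3.15), equality holds. For $u\in Q$, choose $u'\in\Gamma$ with $h(u')=h(u)$. Then (3.16) and Lemma 3.3 give $h(\Phi u)=h(\Phi u')=h(u)$. In particular, $\sigma\Phi u\in Q$, so $\Phi(Q)\subset Y$.

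For $u,u'\in\sigma C$, we have $w(u,a)-w(u',a)=u-u'$. Lower semicontinuity gives
$$
\|\Phi u-\Phi u'\|\le\|u-u'\|.
$$
For $u,u'\in Q$, take $z_n,z_n'\in\sigma C$ with $z_n\xrightarrow{c}u$ and $z_n'\xrightarrow{c}u'$. By Lemma 2.2,
$$
z_n-z_n'-(u-u')+h(u-u')p_n\to0\quad\text{weakly}.
$$
Apply Mazur's theorem to the tails of this sequence, and note that $\|p_n\|\le2$. We obtain $\bar z_n,\bar z_n'\in\sigma C$ with $\bar z_n\xrightarrow{c}u$, $\bar z_n'\xrightarrow{c}u'$ and
$$
\|\Phi\bar z_n-\Phi\bar z_n'\|\le\|\bar z_n-\bar z_n'\|\le\|u-u'\|+2|h(u-u')|+o(1).
$$
Coordinatewise continuity of $\Phi$ and lower semicontinuity of the norm give (3.17).

**Claim 5.** *We have $\Phi(u_1/2)=u_1/2$ for every $u_1\in\sigma C$.*

Extend $u_1$ to a norm dense sequence $\{u_n\}$ in $Q$. The set $Q$ is bounded, norm closed and convex, and it contains $0$. Hence
$$
U(s)=\sum_{n\ge1}2^{-n}s_nu_n
$$
defines a continuous mapping from $[0,1]^{\mathbb N}$ into $Q$. Equip this cube with product Lebesgue measure. By (3.17), $\Phi$ is Lipschitz. For each $r$, the points where $\Phi\circ U$ is differentiable in the first $r$ variables form a Borel set. This set has full measure, by Lemma 2.3 and Fubini's theorem.

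Consequently, for almost every $s\in(0,1)^{\mathbb N}$, the norm limit
$$
\Lambda v=\lim_{t\to0}\frac{\Phi(U(s)+tv)-\Phi(U(s))}t
$$
exists for all $v\in\operatorname{span}\{u_n\}$ and is linear in $v$. By Claim 4, $\Lambda$ extends to a bounded operator $Y\to Y$ with
$$
\Lambda v\prec v,\qquad h(\Lambda v)=h(v),\qquad\|\Lambda v\|\le\|v\|+2|h(v)|\qquad(v\in Y).
$$
Since $u_1\notin E$, Lemma 3.4 shows that $\Lambda$ is the identity.

Thus $\Psi=\Phi\circ U-U$ has zero derivative in $s_1$ almost everywhere. It is Lipschitz in $s_1$, so
$$
\Psi(1,s_2,s_3,\dots)=\Psi(0,s_2,s_3,\dots)
$$
for almost all $(s_2,s_3,\dots)$. By continuity, this holds for all of them. Taking $s_2=s_3=\dots=0$ gives $\Phi(u_1/2)-u_1/2=\Phi0=0$. $\square$

**Theorem 3.2.** *Every nonexpansive self-mapping of a nonempty bounded closed convex subset of $(E,\|\cdot\|)$ has a fixed point.*

*Proof.* Suppose not, and take $C$, $S$, $\{y_n\}$ and $\tau$ from Lemma 3.2. Put $t=\sigma/2$. Since $\lim_n\tau(y_n)=\omega$, there is $x\in C$ with
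$$
(\tau(x)-3\varepsilon)^2<2+t^2/2.
$$
Let $u=tx$ and $w=w(u,a)$, where $a$ is any probability vector.

Let $R_l$ be the mappings of Lemma 2.1(1). For each fixed $l$, we have $\|R_ly_n-y_n\|\to0$. Hence $(R_lw)^\circ=u$ by Lemma 3.5. Moreover,
$$
\operatorname{Lim}\tau(R_lw)\le\operatorname{Lim}\tau(w)\le t\tau(x)+(1-t)\omega\le\tau(x).
$$
By (3.8), $\operatorname{Lim}|R_lw|^2<1+t^2/2$. We can therefore choose a value $x_l$ of the array $R_lw$ such that
$$
|x_l|^2<1+t^2/2,\qquad q_0(x_l-u)<1/l.
$$
By Lemma 2.1(1), $\{x_l\}$ is an afps of $S$. Also $x_l\xrightarrow{c}u$ and $|u|\ge h(u)=t$. Hence (P3) gives
$$
\rho(C)^2\le\limsup_{l\to\infty}|x_l-u|^2\le1+\frac{t^2}2-t^2=1-\frac{\sigma^2}8.
$$
This contradicts (3.7). $\square$

Theorems 3.1 and 3.2 together answer the Question of Section 1.

## 4. EXAMPLES

We close with two computations in the hyperplane $\{h=1\}$. Translation by $-p_1$ carries them into $E$.

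**Example 4.1.** Consider (1.2) on $C_1$ with $z_n=x_n$, the constant contraction $f\equiv p_1$, $\alpha_n=1/(n+1)$ and $x_1=p_1$. By induction,
$$
x_n=\frac1n\sum_{i=0}^{n-1}T^ip_1,\qquad\|x_n-Tx_n\|=\frac{\|p_1-T^np_1\|}n\le\frac6n.
$$
Thus the residuals tend to zero, $T$ satisfies Condition (C) on $C_1$, and every nonexpansive self-mapping of $C_1$ has a fixed point. Nevertheless, $\{x_n\}$ has no weakly convergent subsequence, because $x_n\xrightarrow{c}0$ while $h(x_n)=1$.

**Example 4.2.** The tests $q_k$, $k\ge1$, cannot be omitted from (3.3). Let $S$ multiply the $j$-th block by $g_j$. This operator is a convex combination of the operators $D_m$, so it increases none of $|\cdot|$, $V_m$ and $q_0$. It would therefore be nonexpansive if each $A_k$, $k\ge1$, were replaced by $\beta_kV_{m_k}$. The closed convex hull of $\{S^np_1:n\ge0\}$ is bounded, invariant under $S$ and contained in $\{h=1\}$. The only fixed point of $S$ is $0$. Hence $E$ fails the FPP under the modified norm.
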